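# Near-Optimal Greedy Scheduling with a Constant Number of Priority Vectors under Primary Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study static priority (SP) scheduling, in which links are scheduled greedily and time is shared among $K$ pre-assigned priority vectors. Under primary interference, which includes input-queued switches, one vector was known to guarantee half of the optimal stability region, and $n+1$ vectors all of it, where $n$ is the number of links. We show that the number of vectors needed to come within $\epsilon$ of the optimum is bounded independently of the network. Every rate vector in $1-\epsilon$ times the optimal region is supported, under arbitrarily correlated arrivals, by $O(\epsilon^{-10})$ priority vectors computed from the rates in randomized polynomial time. For vanishing link rates we find the exact order of the trade-off: an even number $K$ of vectors achieves the fraction $1-1/(2K-1)$, and no $K$ vectors can guarantee more than $1-1/(4K)$. Finally, for independent Bernoulli arrivals with sufficiently small link rates, one suitably chosen vector is stable at node loads up to $1-\epsilon$, with mean delay $O(\epsilon^{-3})$ on every link.

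## I. Introduction

Throughput-optimal scheduling is expensive even under primary interference, where two links conflict only if they share a node. Max-weight scheduling [1] solves a weighted matching problem in every slot. Distributed approximations [2] exchange queue lengths along augmenting paths. Time sharing among pre-computed matchings [3] needs no queue lengths, but it needs at least as many matchings as there are loaded links at a node.

Maximal scheduling is much simpler, but it guarantees only half of the optimal stability region [4], [5]. The general guarantee for longest queue first scheduling also tends to one half as the node degree grows [6].

Li and Negi [7] proposed to share time among $K$ static priority vectors, and gave a closed-form sufficient condition for stability. The two extreme cases are understood. One vector guarantees one half under primary interference [8], [9], and $n+1$ vectors achieve the optimal region by Carathéodory's theorem [7], [8]. For intermediate $K$, they gave a heuristic assignment, which matched the throughput of max-weight with $K=2$ on two small examples. They did not determine whether a few vectors still help in a large network. To the best of our knowledge, no guarantee above one half was known for any fixed $K$.

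In this paper we answer this question for primary interference.

1. **Arbitrary rates (Theorem 3).** In every network, $O(\epsilon^{-10})$ priority vectors support any given rate vector in $1-\epsilon$ times the optimal region. The scheduler and the class of arrival processes are those of [7].
2. **Small link rates (Theorems 1 and 2).** As the largest link rate tends to zero, the worst-case loss of the best $K$ vectors is $\Theta(1/K)$. Two vectors achieve $2/3$, four achieve $6/7$, and six achieve $10/11$.
3. **Independent arrivals (Theorem 4).** For independent Bernoulli arrivals with sufficiently small link rates, one vector achieves $1-\epsilon$, with a delay bound independent of the network size.

The first two results rest on making the two ends of a link rank it in opposite ways. Galvin [10] used this idea for list edge coloring. His rankings generally contain cycles, so they define a stable matching problem and cannot be realized by a priority vector. We show that almost all the traffic can be cut into a few pieces on which the rankings are acyclic. Each piece is a diagonal band, whose complement is the extremal set for bootstrap percolation on a Hamming graph in [11]. Our converse adapts the peeling argument of that paper. The third result uses a comparison with independent nodes, in the spirit of work on online edge coloring [12], [13]. There the input is finite, whereas we must also control the packets left over from an unbounded past.

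Section II gives the model. Section III treats small link rates, Section IV arbitrary rates, and Section V independent arrivals. Section VI concludes.

## II. System Model

### A. Network Topology and Priority Vector

The network is a finite simple graph with $n$ links. Traffic in both directions between two nodes shares one link. Two links conflict if they share a node, so the optimal stability region $\mathcal A_{\max}$ is the convex hull of the matchings [1]. The $N\times N$ switch is the complete bipartite graph.

For a nonnegative vector $x$ indexed by links, the *load* of node $u$ is $x(u)=\sum_v x_{uv}$, where $x_{uv}=0$ if $uv$ is not a link. We write $\rho(x)=\max_u x(u)$. Every $x\in\mathcal A_{\max}$ has $\rho(x)\le1$.

A priority vector is an ordering of the links. Its matrix $P$ has $P_{ij}=1$ if $j=i$, or if $j$ conflicts with $i$ and has higher priority. All other entries are zero.

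### B. Queueing Network

Time is slotted, and packets arrive at the start of a slot. Except in Section V, we assume only that an arrival process has bounded increments and obeys the strong law of large numbers. The network is *rate stable* if the departure rate of each link equals its arrival rate almost surely.

An *SP scheduler with $K$ priority vectors* [7] works as follows. Each packet of link $i$ independently joins class $k$ with probability $\pi_i^{(k)}$. In each block of $T$ slots, a fixed set of $\theta^{(k)}T$ slots belongs to class $k$. In those slots, the links holding class $k$ packets are scanned in the order of the $k$th priority vector. Each sends one such packet unless it conflicts with a link already chosen. For arrival rates $a$, we write $a_i^{(k)}=\pi_i^{(k)}a_i$.

### C. Stability Region

A scheduler *supports* $a$ if it is rate stable for every arrival process whose rate vector is at most $a$. Define

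$$
c(x)=\min_P\|Px\|_\infty,\qquad
c_K(a)=\min\Big\{\sum_{k=1}^K c(x^{(k)}) : x^{(k)}\ge0,\ \sum_k x^{(k)}\ge a\Big\}.
$$

Links with $x_i=0$ can be ranked first, so their rows may be ignored. The cost $c$ is monotone and homogeneous, and $c(x)\le2\rho(x)$. If the supports of $x$ and $y$ share no node, then $c(x+y)=\max(c(x),c(y))$. By monotonicity, we may require $\sum_kx^{(k)}=a$ in the definition of $c_K$.

**Lemma 1.** *The following hold for any conflict graph.*

*(a) If $c_K(a)<1$, then $a$ is supported by an SP scheduler with $K$ priority vectors and any block length $T\ge K/(1-c_K(a))$.*

*(b) If an SP scheduler with $K$ priority vectors supports $a$, then $c_K(a)\le1$.*

Part (a) follows from [7, Theorem 3]. Part (b) is related to the tightness result for one vector in [9], and it uses our requirement that smaller rates also be stable. The proof is in Appendix A.

*Example.* In the $N\times N$ switch with all rates $\rho/N$, the last link in any order has $(Pa)_i=(2N-1)\rho/N$. So one priority vector cannot support a load much above $1/2$.

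## III. Static Priority Scheduling with Small Link Rates

We use the following discrepancy bound, which is a rescaling of Harvey's theorem [14, Theorem 2].

**Lemma 2.** *Let $0<\delta\le1/4$. Suppose that every row and column of a real matrix $V$ has $\ell_1$ norm at most $S$, and every entry has absolute value at most $\delta S$. Then some vector $\sigma$ with entries $\pm1$ has $\|V\sigma\|_\infty=O(S\sqrt{\delta\log(1/\delta)})$.*

Harvey's proof applies the local lemma to independent signs, so the algorithm of [15] finds $\sigma$ in expected polynomial time.

**Theorem 1.** *Let $K\ge2$ be even. If $\rho(x)\le1$ and $x_i\le\delta\le1/4$ for every link, then*

$$
c_K(x)\le\frac{2K-1}{2K-2}\,\rho(x)+O\big(K\sqrt\delta\,\log^{3/2}(1/\delta)\big).
$$

*Hence, as $\delta\to0$, $K$ priority vectors support any such $x$ with $\rho(x)\le1-1/(2K-1)-o(1)$.*

The idea is to place the nodes on a circle. The class of a link is determined by the sum of the positions of its ends, and its priority by their difference. A link that is late in the order at one end is then early at the other end by the same amount.

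*Proof.* Write $\rho=\rho(x)$. We first find phases $\phi_u\in\mathbb R/\mathbb Z$ such that, for every node $u$ and every arc $I$,

$$
\sum_{v:\,\phi_v\in I}x_{uv}\le\rho|I|+\eta,\qquad \eta=O\big(\sqrt\delta\log^{3/2}(1/\delta)\big). \tag{1}
$$

By Lemma 2, applied to columns of the matrix $(x_{uv})$, any node set can be split in two so that the rates from each node to the two parts differ by at most $D=O(\sqrt{\delta\log(1/\delta)})$. Split recursively to depth $t=\lceil\log_2(1/\delta)\rceil$, and identify the parts with dyadic arcs. Give each node a phase in its final arc, avoiding multiples of $1/(2K-2)$.

By induction on the depth, (1) holds for dyadic arcs with $D$ in place of $\eta$. Any arc $I$ is covered by at most $2t$ dyadic arcs of total length at most $|I|+2\delta$. This gives (1) with $\eta=2tD+2\delta$.

Put $w=1/(K-1)$. For $k=0,\dots,K-2$, let $\psi_u^k\in(0,1)$ be $\phi_u-kw$ modulo 1. Since $K-1$ is odd, $2kw$ runs through all multiples of $w$ modulo 1. So for each link $uv$ we can choose $k$ such that $\psi_u^k+\psi_v^k$ is within $w/2$ of an integer. If that integer is 1, put the link in class $k$. If it is 0 or 2, put the link in class $K-1$.

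Consider a class $k\le K-2$, and drop the superscript. Give higher priority to smaller $|\psi_u-\psi_v|$. Take a link $uv$ of this class with $\psi_u\ge\psi_v$. Links $uv'$ and $u'v$ of the class with at least its priority satisfy

$$
\psi_v\le\psi_{v'}\le1+\tfrac w2-\psi_u,\qquad
1-\tfrac w2-\psi_v\le\psi_{u'}\le\psi_u .
$$

The lengths of these two intervals add up to exactly $w$. By (1), the class has cost at most $\rho w+2\eta$.

For class $K-1$, let $\alpha_u$ be the distance from $\phi_u$ to the nearest multiple of $w$. The ends of each link $uv$ in this class lie in the same arc between consecutive multiples of $w/2$, and $\alpha_u+\alpha_v\le w/2$. Give higher priority to smaller $\alpha_u+\alpha_v$. Links $uv'$ and $u'v$ with at least the priority of $uv$ have $\alpha_{v'}\le\alpha_v$ and $\alpha_{u'}\le\alpha_u$. So $v'$ and $u'$ lie in two arcs of total length at most $w/2$, and the cost is at most $\rho w/2+2\eta$.

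The total cost is at most $\rho(1+w/2)+2K\eta$. The last assertion follows from Lemma 1(a). ∎

*Remark.* In a network with $N$ nodes, take the phases independent and uniform. For each fixed $x$, Hoeffding's inequality gives the dyadic bound with $D=O(\sqrt{\delta\log(N/\delta)})$, with probability at least $1-1/N$. So the priority vectors can be chosen without knowing the rates, at the price of this larger error term. The time shares are in the ratio $2:\dots:2:1$.

We next show that a loss of order $1/K$ cannot be avoided.

**Theorem 2.** *If an SP scheduler with $K$ priority vectors supports the uniform rates $a_i=\rho/N$ in the $N\times N$ switch, then*

$$
\rho\le1-\frac1{4K}+\frac K{4N^2}.
$$

*Proof.* Let $0\le x\le a$, and take an order that attains $c(x)$. Consider the last link with $x_i>0$. The links meeting its two ends have total weight at most $c(x)$. Delete these two nodes, or any input and output if $x=0$. The cost does not increase, so we can repeat this until a $j\times j$ switch remains. Hence

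$$
\sum_i x_i\le(N-j)\,c(x)+j^2\rho/N .
$$

Sum over the $K$ classes. Lemma 1(b) and $\rho\le1$ give $\rho\le1-j/N+K(j/N)^2$. Now take $j$ to be the integer nearest to $N/(2K)$. ∎

## IV. Static Priority Scheduling with Arbitrary Link Rates

We now remove the assumption that the link rates are small.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $K=O(\epsilon^{-10})$ with the following property. In every network with primary interference, each $a\in(1-\epsilon)\mathcal A_{\max}$ is supported by an SP scheduler with $K$ priority vectors and block length $O(\epsilon^{-11})$. For rational $a$, its parameters can be computed in expected time polynomial in the input size and $1/\epsilon$.*

The plan is to round the rates down to multiples of $1/q$ and serve the rounded part by $q$ matchings. The remainders are individually small, although they may make up most of the load of a node. We serve them by Theorem 1 on the nodes that each matching leaves free. The difficulty is that the two ends of a link may never be free together. We therefore rearrange the matchings until the free nodes behave, on average, as if they were independent.

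### A. Rounding and Rebalancing

Assume that $\epsilon$ is below a suitable absolute constant, and let $b\in(1-2\epsilon)\mathcal A_{\max}$. Let $q$ be a power of two in $[\epsilon^{-7},2\epsilon^{-7})$, and write

$$
b_i=m_i/q+r_i,\qquad m_i=\lfloor qb_i\rfloor,\qquad 0\le r_i<1/q .
$$

Form the multigraph with $m_i$ copies of link $i$. Its maximum degree $\Delta$ and fractional chromatic index $\chi'_f$ satisfy $\Delta\le\chi'_f\le(1-2\epsilon)q$. Every multigraph has chromatic index

$$
\chi'\le\max\{\Delta+\sqrt{\Delta/2},\ \lceil\chi'_f\rceil\}
$$

by [16], and can be edge colored with $\chi'+\sqrt{9\chi'/2}$ colors in polynomial time by [17]. So we can find a proper edge coloring with $q$ colors.

In any such coloring, the fraction of the colors that are missing at node $u$ is

$$
f_u=1-b(u)+r(u)\ge r(u)+2\epsilon. \tag{2}
$$

Let $X_u^\gamma=1/f_u$ if color $\gamma$ is missing at $u$, and let $X_u^\gamma=0$ otherwise. The average of $X_u^\gamma$ over the colors is 1.

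**Lemma 3.** *Let numbers $s_{u,v}\in[-1,1]$ be given for ordered pairs of nodes. There is a proper edge coloring with $q$ colors such that, for every node $u$ and color $\gamma$,*

$$
\Big|\sum_v r_{uv}(X_v^\gamma-1)\Big|\le\epsilon^2,\qquad
\Big|\sum_v r_{uv}s_{u,v}(X_v^\gamma-1)\Big|\le\epsilon^2. \tag{3}
$$

*Proof.* Let $\Gamma$ be the matrix that has, for each node $u$, the two rows $(r_{uv}/f_v)_v$ and $(r_{uv}s_{u,v}/f_v)_v$. By (2), its entries have absolute value at most $1/(q\epsilon)$, its rows have $\ell_1$ norm at most $1/\epsilon$, and its columns have $\ell_1$ norm at most 2. Let $z^\gamma$ be the indicator vector of the nodes that miss $\gamma$. We need each $\Gamma z^\gamma$ to be within $\epsilon^2$ of the average over all colors, which is $\Gamma f$.

The edges of two colors $\gamma,\gamma'$ form disjoint paths and even cycles. The vector $z^\gamma-z^{\gamma'}$ is a sum of vectors $d$, one for each path, with entries $\pm1$ at the two ends of that path. Exchanging the colors on a path negates its vector $d$ and preserves $z^\gamma+z^{\gamma'}$.

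The vectors $d$ have disjoint supports. So Lemma 2 applies to the columns $\Gamma d$, with $S=2/\epsilon$ and $\delta=1/q$. After the resulting exchanges, $\Gamma z^\gamma$ and $\Gamma z^{\gamma'}$ are both within

$$
D=O\big(\epsilon^{-1}\sqrt{(\log q)/q}\,\big)
$$

of their previous average, in the maximum norm.

Label the colors by binary strings of length $\log_2q$. For each position in turn, apply this operation to all pairs of colors that differ only in that position. Exact averaging would make every vector equal to $\Gamma f$, and averaging does not increase earlier errors. The final error is therefore at most $D\log_2q=O(\epsilon^{5/2}\log^{3/2}(1/\epsilon))\le\epsilon^2$. ∎

Exchanges on alternating paths are a standard rounding tool; see, for example, [18].

### B. Priority Assignment

We use several colorings. Each is chosen so that its error is nearly orthogonal to the error accumulated so far, as in Blackwell's approachability argument [19].

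*Proof of Theorem 3.* Take a coloring that satisfies (3), and fix a color $\gamma$. Let $y^\gamma$ be the sum of two vectors: the indicator of the matching of color $\gamma$, and the vector with entries $r_{uv}X_u^\gamma X_v^\gamma$. Their supports share no node.

The second vector has entries at most $1/(q\epsilon^2)\le\epsilon^5$. By (2) and (3), its load at $u$ is at most $(r(u)+\epsilon^2)/f_u\le1$. Let $K_0$ be the least even integer with $K_0\ge1+1/\epsilon$. Theorem 1 splits this vector into $K_0$ pieces of total cost at most $1+\epsilon$.

Choose upper bounds $\theta_k$ on the costs of these pieces with $\sum_k\theta_k=1+\epsilon$. Add $\theta_k$ times the matching to piece $k$. Its cost is still at most $\theta_k$, and the matching is now covered. Thus

$$
c_{K_0}(y^\gamma)\le1+\epsilon. \tag{4}
$$

Averaging over the colors gives

$$
\frac1q\sum_\gamma y_{uv}^\gamma=b_{uv}+r_{uv}g_{uv},\qquad
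g_{uv}=\frac1q\sum_\gamma X_u^\gamma X_v^\gamma-1=\frac1q\sum_\gamma X_u^\gamma(X_v^\gamma-1). \tag{5}
$$

The error $g_{uv}$ is symmetric in $u$ and $v$, and $|g_{uv}|\le1/f_u$.

We construct $R=\lceil\epsilon^{-2}\rceil$ colorings in turn. Let $g^j$ be the error of the $j$th, and put $S^j=g^1+\dots+g^j$ and $S^0=0$. Obtain the $j$th coloring from Lemma 3 with $s_{u,v}=f_uS^{j-1}_{uv}/R$, which lies in $[-1,1]$. By (3) and (5),

$$
\sum_v r_{uv}S_{uv}^{j-1}g_{uv}^j\le\frac{\epsilon^2R}{f_u},\qquad
\sum_v r_{uv}(g_{uv}^j)^2\le\frac{r(u)}{f_u^2}\le\frac1{f_u}.
$$

Expand $(S^{j-1}_{uv}+g^j_{uv})^2$ and sum over $j$ to get

$$
\sum_v r_{uv}(S_{uv}^R)^2\le\frac{2\epsilon^2R^2+R}{f_u}\le\frac{3\epsilon^2R^2}{f_u}.
$$

Let $e_i=r_i|S_i^R|/R$. The Cauchy–Schwarz inequality and $r(u)\le f_u$ give $\rho(e)\le\sqrt3\,\epsilon$. Hence $c(e)\le4\epsilon$.

By (5), $b$ is at most $e$ plus the average of the $Rq$ vectors $y^\gamma$ from all the colorings. With (4), this gives

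$$
c_K(b)\le1+5\epsilon,\qquad K=RqK_0+1=O(\epsilon^{-10}).
$$

By homogeneity, every $a\in(1-8\epsilon)\mathcal A_{\max}$ has $c_K(a)\le(1-6\epsilon)(1+5\epsilon)\le1-\epsilon$. Apply Lemma 1(a) and rescale $\epsilon$. The construction uses one edge coloring algorithm and polynomially many applications of Lemma 2, which gives the running time. ∎

Theorem 3 does not extend to all conflict graphs, even those in which no link has three mutually compatible neighbors. Take $m$ pairs of links, where each link conflicts with every link except its partner. The rates $a_i=\rho/m$ lie in $\rho\mathcal A_{\max}$. For $x\le a$, the last link in the support shows that $c(x)\ge\sum_ix_i-\rho/m$. By Lemma 1(b), $K\le m$ vectors support $a$ only if $\rho\le1/(2-K/m)$.

## V. A Single Priority Vector with Independent Arrivals

The necessity of many vectors comes from arrivals that are timed so that the two ends of a link are busy at different moments. We now suppose that each link $i$ receives a packet in each slot with probability $a_i>0$, independently over links and slots. There is one priority vector, each link serves its packets in order of arrival, and the network starts empty. The *delay* of a packet is its departure slot minus its arrival slot.

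Call the priority vector *$(B,L)$-balanced* if the ordered list of links can be cut into $L$ consecutive levels, each of which puts load at most $B/L$ on every node. This implies $a_i\le B/L$.

**Theorem 4.** *For every $\epsilon\in(0,1)$ and $B\ge1$ there is an integer $L_0(\epsilon,B)$ such that the following holds under primary interference and independent Bernoulli arrivals. Suppose that $\rho(a)\le1-\epsilon$ and that the priority vector is $(B,L)$-balanced with $L\ge L_0$. Then the queue length chain is positive recurrent, the network is rate stable, and every link has stationary mean delay at most $121\epsilon^{-3}$.*

**Corollary 1.** *For such arrivals with $\rho(a)\le1-\epsilon$, these conclusions hold:*

*(a) in any network, for a suitable priority vector, if all $a_i\le1/L_0(\epsilon,3)$;*

*(b) in the $N\times N$ switch with $N\ge L_0(\epsilon,B)$ and all $a_i\le B/N$, if the links $(u,v)$ are ordered by $(u+v)\bmod N$.*

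*Proof.* For (a), take $L=L_0(\epsilon,3)$. Place the links one at a time, each in the level where the current total load of its two ends is least. That total is at most $2/L$, so the result is $(3,L)$-balanced. For (b), use the $N$ diagonals as levels. ∎

The order in (b) does not depend on the rates. It is that of a wrapped wavefront arbiter [20] whose priorities never rotate.

To prove Theorem 4, we compare the real schedule with a reference schedule that forgets the past. The reference leaves many slots free at both ends of every link. We then show that disagreements between the two schedules remain rare as they pass down the priority levels.

### A. The Reference Schedule

Number the links by decreasing priority, so that $P$ is lower triangular. Put $A=\operatorname{diag}(a)$ and $H=PA$. We will use the following Gronwall inequality:

$$
0\le v\le\alpha\mathbf 1+\mu Hv,\quad L\ge4\mu B
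\quad\Longrightarrow\quad v\le2\alpha e^{4\mu B}\mathbf 1. \tag{6}
$$

Indeed, each level contributes at most $2B/L$ to a row sum of $H$. So the maxima $V_\ell$ of $v$ over the levels satisfy $V_\ell\le2\alpha+(4\mu B/L)\sum_{k<\ell}V_k$, which gives (6). Under the same condition on $L$, the matrix $(I-\mu H)^{-1}=\sum_k(\mu H)^k$ exists and is nonnegative.

Regard a frame of $F$ slots as the cycle $\mathbb Z_F$. A link is *active* if it receives exactly one packet in the frame. In the *reference schedule*, the active links choose slots in priority order. Each takes the first slot, counted cyclically from its arrival slot, that no conflicting link has taken, if there is one. Let $O_u^i$ be the set of slots taken at node $u$ by links $1,\dots,i$. Put $\kappa=\epsilon^3/40$.

**Lemma 4.** *If $L$ is large enough in terms of $\epsilon$, $B$ and $F$, then for all $i$, all nodes $u\ne v$ and all $S\subseteq\mathbb Z_F$,*

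$$
\Pr(S\subseteq O_u^i\cup O_v^i)\le3e^{-\kappa|S|}.
$$

The proof is in Appendix B.

### B. Comparison with the Real Schedule

Start from any backlog vector $Q$, and cut time into frames. A packet is *good* if it departs in the slot that the reference schedule of its frame assigns to it. All other packets, including the initial ones, are *bad*.

Let $Z\ge1$ be a bounded stopping time, counted in frames, and put $\tau=F\,\mathbb EZ$. Let $b_i$ be the expected number of bad packets of link $i$ that are present initially or arrive in the first $Z$ frames.

**Lemma 5.** *Let $y\ge1$, and put*

$$
\lambda=80B/\kappa,\quad M=\lceil5ye^\lambda/\kappa\rceil,\quad F=\lceil8M\exp(ye^\lambda)\rceil,\quad G=(I-2MH)^{-1}P .
$$

*If $L$ is large enough in terms of $\epsilon$, $B$ and $y$, then $Pb\le2e^{-y}\tau\mathbf 1+GQ$. If also $Q=0$, then $b\le e^{-y}\tau a$.*

*Proof.* For a link $i$ in level $\ell$, define

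$$
y_\ell=y(1+\lambda/L)^{L-\ell},\qquad \beta_i=e^{-y_\ell},\qquad M_i=\lceil(y_\ell+3)/\kappa\rceil .
$$

Then $y\le y_\ell\le ye^\lambda$ and $M_i\le5y_\ell/\kappa\le M$.

In the real schedule, a packet of link $i=uv$ departs in the first slot, from its arrival on, that is used neither by a conflicting link $j<i$ nor by an earlier packet of $i$. Hence a packet arriving in slot $t$ is good unless one of the following occurs.

1. Slot $t$ is among the last $M$ of its frame, or link $i$ has another arrival in the frame.
2. The window $[t,t+M_i)$ is contained in $O_u^{i-1}\cup O_v^{i-1}$.
3. This window contains the real or reference slot of a bad packet that belongs either to a conflicting link $j<i$, or to link $i$ and was present before the frame.

Indeed, if none occurs, the packet sees the same occupied slots in the window under both schedules, and one slot of the window is free.

These events, together with the event that the frame is among the first $Z$, are jointly independent of the arrival at link $i$ in slot $t$. Events 1 and 2 are also independent of the earlier frames. A packet that causes event 3 has arrived by the end of the current frame, and each bad packet causes it for at most $2M_i$ values of $t$. Summing over $t$ and using Lemma 4, we obtain

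$$
b_i\le Q_i+a_i\tau\big(M/F+Fa_i+3e^{-\kappa M_i}\big)+2M_ia_i(Pb)_i. \tag{7}
$$

For large $L$, the three terms in parentheses add up to at most $\beta_i/2$. Also, $y_{\ell-d}\ge y_\ell(1+d\lambda/L)$. So for $L\ge\lambda ye^\lambda$,

$$
(H\beta)_i\le\frac{2B}L\,\beta_i\sum_{d\ge0}e^{-d\lambda y_\ell/L}\le\frac{4B\beta_i}{\lambda y_\ell},
$$

and therefore $2M_i(H\beta)_i\le\beta_i/2$.

It follows that $b^*=\tau A\beta+(I-2MAP)^{-1}Q$ satisfies the reverse of (7). Since $P$ is lower triangular and $2Ma_i<1$, induction on $i$ gives $b\le b^*$. Both claims follow from $\beta\le e^{-y}\mathbf 1$, $Pa\le2\cdot\mathbf 1$ and $P(I-2MAP)^{-1}=G$. ∎

### C. Stability and Delay

*Proof of Theorem 4.* We apply Lemma 5 with two values of $y$. Constants in $O(\cdot)$ depend only on $\epsilon$ and $B$.

*Clearing time.* Fix a link $i=uv$, and put $m=\lceil2/\kappa\rceil$. Let $M'$, $F'$ and $G$ be the parameters of Lemma 5 for $y=\log(8m)$. Call a slot *free* if it lies outside $O_u^i\cup O_v^i$. By Lemma 4, each cyclic window of $m$ slots contains a free slot with probability at least $1/2$. So a frame has at least $F'/(2m)$ free slots in expectation.

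Start from backlog $Q$. Let $Z$ be the first frame containing a slot in which link $i$ has no packet, truncated at an arbitrary constant. In every slot of the earlier frames, some link $j$ with $P_{ij}=1$ transmits. If the slot is free, the transmitted packet is bad. Wald's identity and Lemma 5 give

$$
\frac\tau{2m}-F'\le(Pb)_i\le\frac\tau{4m}+(GQ)_i .
$$

Remove the truncation. The expected time until link $i$ has sent all its initial packets is then at most

$$
C\big(1+(GQ)_i\big),\qquad C=4mF'. \tag{8}
$$

The matrix $G$ is lower triangular and nonnegative. By (6), the entries of $G$ and of $Ga$ are $O(1)$. We keep this $G$ for the rest of the proof.

*Short delays.* Apply Lemma 5 again, with a large $y$ to be chosen, $Q=0$, and a deterministic horizon of $\tau$ slots made of whole frames. Write $W=O(y)$ for the new value of $M$.

Choose $t$ uniformly in the horizon, condition on an arrival at link $i$ in slot $t$, and let $d_i$ be the delay of that packet. It is bad with probability at most $e^{-y}$. If it is good and $d_i\ge k$, then $[t,t+k)\subseteq O_u^{i-1}\cup O_v^{i-1}$. Hence $\Pr(d_i\ge k)\le3e^{-\kappa k}+e^{-y}$ for $k\le W$, and

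$$
\mathbb E\min(d_i,W)\le3/\kappa+We^{-y},\qquad \Pr(d_i\ge W)\le2e^{-y}. \tag{9}
$$

*Long delays.* Let $x_i=\mathbb E(d_i-W)^+$, which is finite by (8). The backlog just before slot $t+W$ is at most $Q'+Q''$. Here $Q'$ counts the arrivals in $[t,t+W)$, and $Q''$ counts the packets that arrived before $t$ and are still present. By the Markov property and (8),

$$
x_i\le C\,\mathbb E\big[\mathbf 1_{\{d_i\ge W\}}\big(1+(GQ')_i\big)\big]+C\,\mathbb E(GQ'')_i .
$$

The variable $(GQ')_i$ is a sum of independent nonnegative terms of size $O(1)$, and its mean is $O(W)$. So its second moment is $O(W^2)$. By (9) and the Cauchy–Schwarz inequality, the first term is $O(We^{-y/2})$.

For $j\le i$, the variable $Q''_j$ does not depend on the arrival on which we conditioned. A packet with delay $d$ is counted in $Q''$ for at most $(d-W)^+$ values of $t$, so $\mathbb EQ''_j\le a_jx_j$. Therefore

$$
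x\le O(We^{-y/2})\mathbf 1+C(I-2M'H)^{-1}Hx .
$$

The vector $v=(I-2M'H)^{-1}x$ satisfies $x\le v\le O(We^{-y/2})\mathbf 1+(C+2M')Hv$. By (6), $x_i=O(We^{-y/2})$.

Choose $y$ so that $x_i+We^{-y}\le1$, and then choose $L_0$ large enough for all the steps above. For every such horizon,

$$
\mathbb Ed_i\le3/\kappa+1\le121\epsilon^{-3}.
$$

Thus the time average of the expected backlog of link $i$ is at most $121\epsilon^{-3}a_i$. The empty state can be reached from every state through a run without arrivals, so the chain is irreducible on the states reachable from it. The bounded time averages imply positive recurrence. By Fatou's lemma, the same bound holds for the stationary mean backlog. Rate stability and the delay bound follow from the ergodic theorem and Little's law. ∎

## VI. Conclusion

Under primary interference, a number of static priority vectors that depends only on $\epsilon$ brings greedy scheduling within $\epsilon$ of the optimal stability region. For arbitrarily correlated arrivals, this number is $\Theta(1/\epsilon)$ when the link rates are small enough. For general rates it lies between $\Omega(1/\epsilon)$ and $O(\epsilon^{-10})$, and we have not determined the exponent. For independent Bernoulli arrivals with small link rates, one balanced vector suffices. The threshold $L_0$ in that proof is very large, so the last result is asymptotic. We do not know whether the balance condition can be removed.

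## Appendix

### A. Proof of Lemma 1

(a) Theorem 3 of [7] states that the SP scheduler is rate stable if $\|P^{(k)}a^{(k)}\|_\infty<\theta^{(k)}$ for every $k$. Take a decomposition of $a$ that attains $c_K(a)$, and give class $k$ at least $\lfloor Tc(a^{(k)})\rfloor+1$ slots of each block. This requires at most $Tc_K(a)+K\le T$ slots. The condition then holds for $a$ and for all smaller rates.

(b) Since $\sum_k\theta^{(k)}\le1$, it suffices to show that $(P^{(k)}a^{(k)})_i\le\theta^{(k)}$ whenever $a_i^{(k)}>0$. Suppose that this fails. We may assume $\theta=\theta^{(k)}>0$, since otherwise class $k$ is never served.

Let $J$ be the set of links that conflict with $i$ and precede it in the $k$th order. Lower the rates to a vector $\tilde a$ that vanishes outside $J\cup\{i\}$, has $\tilde a_i=a_i$, and satisfies

$$
s:=\sum_{j\in J}\tilde a_j^{(k)}<\theta<s+a_i^{(k)} .
$$

Use periodic arrivals with a long period $\Lambda$. In each period, give each $j\in J$ its own interval of $\lfloor\Lambda\tilde a_j^{(k)}/\theta\rfloor$ slots, and deliver $\lfloor\Lambda\tilde a_j\rfloor$ packets to $j$ at the start of that interval. Deliver $\lfloor\Lambda a_i\rfloor$ packets to $i$ in each period.

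The number of packets in each batch that join class $k$ is binomial. So the expected number of class $k$ slots of its interval in which $j$ holds a class $k$ packet is at least $\Lambda\tilde a_j^{(k)}-O(\sqrt\Lambda)$. In each such slot, either $j$ or an earlier link of $J$ transmits, and $i$ is blocked.

Link $i$ therefore sends at most $\Lambda(\theta-s)+O(\sqrt\Lambda)$ class $k$ packets per period in expectation. For large $\Lambda$, this is less than the expected number it receives, so the network is not rate stable. ∎

### B. Proof of Lemma 4

Link $j$ is active with probability $p_j\le Fa_j\le FB/L$, and its arrival slot is then uniform.

Define laws $\nu_u^i$ on subsets of $\mathbb Z_F$ recursively, starting from the empty set. For link $i=uv$, draw *independent* sets from $\nu_u^{i-1}$ and $\nu_v^{i-1}$, perform the reference step of link $i$, and let $\nu_u^i$ and $\nu_v^i$ be the resulting marginals. The laws of the other nodes do not change. All these laws are invariant under rotation.

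*Step 1: one node.* A set $O$ with law $\nu_u^i$ is a function of independent variables $\xi_j$, one for each link $j\le i$ at $u$. With probability $1-p_j$, the variable $\xi_j$ is inactive. Otherwise it specifies a starting slot and a forbidden set, drawn from the law of the other end of $j$.

Activating one $\xi_j$ adds at most one slot to $O$ and removes none. To see this, suppose that $O\subseteq O'$ and $|O'\setminus O|\le1$ before some link chooses. Either the link acts identically in both cases, or it adds the element of $O'\setminus O$ to $O$ and at most one new slot to $O'$. The relation is preserved in each case.

Let $\omega=1+\epsilon/2$. Let $\mathbb E'$ denote expectation when the activation probabilities of the $\xi_j$ are raised to $\omega p_j$, which is at most 1 for large $L$. The laws of the forbidden sets are not changed.

Suppose that a function $h(\xi_j)$ equals $h_0$ when $\xi_j$ is inactive, and $h_0+\zeta$ with $\zeta\in[0,1]$ otherwise. Since $\omega^\zeta-1\le\zeta\omega\log\omega$,

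$$
\mathbb E\,\omega^h\le\omega^{h_0}\big(1+p_j\,\omega\log\omega\cdot\mathbb E[\zeta\mid\text{active}]\big)\le\omega^{\mathbb E'h}.
$$

The function $|O\cap S|$ has this form in each variable, and averaging over other variables preserves the form. Integrating one variable at a time gives

$$
\mathbb E\,\omega^{|O\cap S|}\le\omega^{\mathbb E'|O\cap S|}.
$$

By rotation invariance, $\mathbb E'|O\cap S|\le\omega\,a(u)|S|\le(1-\epsilon/2)|S|$. Markov's inequality now gives

$$
\Pr\big(|S\setminus O|\le\epsilon|S|/4\big)\le\omega^{-\epsilon|S|/4}\le e^{-\epsilon^2|S|/10}.
$$

Apply this first to $S$ at $u$, and then to $S\setminus O$ at $v$. It follows that independent sets with laws $\nu_u^i$ and $\nu_v^i$ cover $S$ with probability at most $2e^{-\kappa|S|}$.

*Step 2: approximate independence.* For a node set $U$, let $\Delta_j(U)$ be the total variation distance between the law of $(O_u^j)_{u\in U}$ and $\bigotimes_{u\in U}\nu_u^j$. Then $\Delta_0=0$, and:

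- if link $j$ has no end in $U$, then $\Delta_j(U)=\Delta_{j-1}(U)$;
- if it has one end in $U$ and the other end $v'\notin U$, then $\Delta_j(U)\le(1-p_j)\Delta_{j-1}(U)+p_j\Delta_{j-1}(U\cup\{v'\})$;
- if it has both ends in $U$, then $\Delta_j(U)\le\Delta_{j-1}(U)+3p_j$.

To unfold this recursion, mark each link $j$ independently with probability $p_j$. Start from $U=\{u,v\}$ and scan the links $i,i-1,\dots,1$. Whenever a marked link has exactly one end in $U$, add its other end. If $|U|$ exceeds a threshold $k$, stop and use the bound $\Delta\le1$. Before that, the third case occurs at most $k^2$ times, since the network is a simple graph. Hence

$$
\Delta_i(\{u,v\})\le\Pr(|U|>k)+3k^2FB/L .
$$

Every added node is the end of a marked path from $u$ or $v$ with decreasing link indices. Let $w_j$ be the expected number of decreasing sequences of successively conflicting marked links that begin with $j$, given that $j$ is marked. Then $w\le\mathbf 1+FHw$, so $w_j\le2e^{4FB}$ by (6). Thus $\mathbb E|U|\le2+4Fe^{4FB}$.

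Choose first $k$ and then $L$ so large that $\Delta_i(\{u,v\})\le e^{-\kappa F}$. Together with Step 1, this proves the lemma. ∎
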